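# Hexagonal market areas are optimal under stochastic demand and economies of scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The production-transportation problem of Holmberg and Tuy combines concave production costs with convex penalties caused by stochastic demand. We solve its homogeneous planar version, up to a boundary term. Customers are spread uniformly over a convex polygon with at most six sides, factories can be placed anywhere, and transportation costs are Euclidean. We assume that demand is fixed or has increasing failure rate, and that the common production cost has nondecreasing elasticity and unbounded average cost at small outputs. This includes every power cost $bz^a$, $0\le a<1$, with or without a fixed charge and a capacity. We prove that no plan costs less per unit area than the best pattern of equal factories serving regular hexagons, and that, when production pays, nearly optimal plans are nearly hexagonal. For fixed demand the cost bound is also proved for squared distances. This settles the planar quadratic case of a conjecture of Bouchitté, Jimenez and Mahadevan, previously known for $a\le0.583$, and determines Zador's constant for entropy-constrained quantization in the plane.

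**Key words.** transportation – economies of scale – stochastic demand – market areas – d.c. functions – quantization

## 1. Introduction

Economies of scale favour few large factories, while transportation costs favour many small ones. When demand is stochastic, the amount sent to each customer must be decided as well. Holmberg and Tuy [10] formulated the resulting problem as a d.c. program and solved it by branch and bound. Their test problems have customers scattered over a square, Euclidean transportation costs, exponentially distributed demand, capacities, and production costs $bz^a$. They report that exponents between $0.6$ and $0.7$ occur in the chemical industry.

Branch and bound treats one instance at a time. It does not tell us what the global optimum of a very large instance looks like, or what it costs. The traditional answer, going back to Lösch [12], is that on a homogeneous plain the factories should be equal and serve regular hexagons. Market area models with economies of scale usually assume such a regular pattern [6].

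For a fixed charge plus a linear cost, the answer is justified by the moment theorem of Fejes Tóth [7], see [1]. With strictly concave costs it is not evident. Concavity rewards unequal outputs, and small factories in the corners between large ones make the large markets rounder. Indeed, we show in section 6 that hexagons are not optimal for all concave costs. For power costs, fixed demand and squared distances, their optimality is a case of a conjecture of Bouchitté, Jimenez and Mahadevan [2]. It has been proved for $a=1/2$ in [4] and for $a\le0.583$ in [3].

In this paper we prove the optimality of hexagons for Euclidean distances, all exponents $0\le a<1$, and all demand distributions with increasing failure rate. Fixed charges and capacities are allowed. Customers are identical and uniformly distributed, and all factories have the same cost function. The result is a lower bound without error term, valid in every convex polygon with at most six sides, and attained up to a boundary term. For fixed demand we also treat squared distances, for all exponents. The limit $a\to1$ is the entropy-constrained quantization problem, for which we obtain the planar constant predicted by Gersho [8].

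The proof does not study the market areas themselves, which have curved boundaries. It studies the sets where the delivered price is below a given level. These are unions of discs, and we bound their areas by the hexagonal value plus a quadratic penalty for unequal radii. After integration over the levels, only an inequality in one variable remains.

Section 2 states the problem and the assumptions. In section 3 we construct the hexagonal solution and reduce its optimality to two inequalities. These are proved in section 4, which contains the main theorems. Section 5 compares the results with earlier work. Section 6 gives examples and bounds for finite instances, and section 7 concludes.

## 2. The problem

With identical factories and identical customers, the problem of [10] is

$$
v^*=\min_{x\ge0}\ \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+\sum_{i=1}^m g\Big(\sum_j x_{ij}\Big)+\sum_{j=1}^n f\Big(\sum_i x_{ij}\Big).\qquad\text{[P]}
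$$

Here $g$ is the production cost and $f$ is the expected shortage and holding cost. A capacity $S$ is expressed by $g(z)=+\infty$ for $z>S$.

We let the customers have unit density in a convex polygon $\Omega\subset\mathbb R^2$ with at most six sides. We write $|\cdot|$ for area, length and Euclidean norm. A *plan* consists of finitely many sites $s_i\in\mathbb R^2$ and integrable shipments $x_i:\Omega\to[0,\infty)$. The output of factory $i$ is $z_i=\int_\Omega x_i$, and factories with zero output are discarded. The problem is to minimize, over all plans,

$$
v=\sum_i\int_\Omega|\omega-s_i|\,x_i(\omega)\,d\omega+\sum_i g(z_i)+\int_\Omega f\Big(\sum_i x_i(\omega)\Big)d\omega .\qquad\text{[PC]}
$$

The following assumptions are made throughout.

**(D)** One of two cases holds.

- *Stochastic demand.* $f(y)=\xi E(d-y)_++\alpha E(y-d)_+$, where $\xi,\alpha>0$ and $d$ is a positive random variable with increasing failure rate, i.e. $P(d>y)$ is log-concave in $y\ge0$.
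- *Fixed demand.* $f(1)=0$ and $f(y)=+\infty$ for $y\ne1$. We then put $\xi=\infty$.

**(G)** The function $g:[0,\infty)\to[0,\infty]$ is nondecreasing, lower semicontinuous and finite near $0$. It satisfies $g(0)=0$ and $g(z)/z\to\infty$ as $z\downarrow0$. Moreover, $\log g(z)$ is a convex function of $\log z$.

Assumption (D) covers exponential, uniform and truncated normal demand. The last condition in (G) says that the elasticity $zg'(z)/g(z)$ is nondecreasing. Since sums of log-convex functions are log-convex, (G) holds for

$$
g(z)=b_0+b_1z+bz^a\quad(0<z\le S),\qquad b_0,b_1\ge0,\ b>0,\ 0\le a<1,\ 0<S\le\infty .
$$

Let $H_\rho$ be the regular hexagon with centre $0$ and inradius $\rho$. The least cost per unit area of a hexagonal pattern is

$$
v_H=\inf_{\rho>0,\ y\ge0}\ \frac1{|H_\rho|}\Big[g\Big(\int_{H_\rho}y\Big)+\int_{H_\rho}\big(|\omega|y(\omega)+f(y(\omega))\big)d\omega\Big].\qquad\text{[H]}
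$$

Clearly $v_H\le f(0)$. We say that *production pays* if $v_H<f(0)$. For fixed demand this always holds.

## 3. Solution method

We first describe the customers in terms of prices. Put $\psi(q)=\inf_{y\ge0}\{f(y)+qy\}$.

**Proposition 1.** *There is a bounded nonincreasing function $D$ on $[0,\infty)$ such that $y=D(q)$ attains $\psi(q)$, and $\psi(q)=\psi(0)+\int_0^qD$. It vanishes for $q\ge\xi$. On $(0,\xi)$ it is positive and is a concave function of $\log q$.*

*Proof.* For fixed demand take $D\equiv1$. Otherwise the right derivative of $f$ is $\alpha-(\xi+\alpha)P(d>y)$. With $\Lambda(y)=-\log P(d>y)$, the least minimizer is therefore

$$
D(q)=\inf\{y\ge0:\Lambda(y)\ge L(q)\},\qquad L(q)=\log\frac{\xi+\alpha}{q+\alpha}.
$$

The function $\Lambda$ is convex and nondecreasing, with $\Lambda(0)=\Lambda(0_+)=0$. Hence its generalized inverse is positive, concave and nondecreasing on $(0,\infty)$. Also $L(q)$ is concave in $\log q$, and positive exactly when $q<\xi$. Finally, $D(q)$ is a supergradient of the concave function $\psi$ at $q$, which gives the integral formula. □

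In both cases $f(0)=\psi(0)+\int_0^\infty D$. Next we solve [H].

**Proposition 2.** *Suppose that production pays. Then there are $\rho^*>0$ and $t\ge0$ such that $\rho=\rho^*$ and $y(\omega)=D(t+|\omega|)$ solve* [H]. *The output $z^*=\int y$ and the transportation cost $T=\int|\omega|y$ are positive, and*

$$
g(z^*)=tz^*+T/2,\qquad g(z)\ge g(z^*)(z/z^*)^a\quad\forall z>0,\tag{1}
$$

*where $a=tz^*/g(z^*)\in[0,1)$.*

*Proof.* Let $H$ be the regular hexagon of area $A$ centred at $0$. Let $V(A,z)$ be the infimum of $\int_H(|\omega|y+f(y))$ subject to $y\ge0$ and $\int_Hy=z$. Pointwise minimization gives

$$
\inf_z\{V(A,z)+\tau z\}=\Psi(A,\tau):=\int_H\psi(\tau+|\omega|)\,d\omega .
$$

By convex duality, $V(A,z)=\sup_\tau\{\Psi(A,\tau)-\tau z\}$ for $z>0$. Unless $\Psi(\cdot,\tau)\equiv-\infty$, the derivative $\partial\Psi/\partial A$ is the mean of $\psi(\tau+|\omega|)$ over $\partial H$, which is nondecreasing in $A$. So $V$ is jointly convex. For stochastic demand it is finite, hence continuous, for $A,z>0$.

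We claim that $(g(z)+V(A,z))/A$ attains the value $v_H$ at some $A^*,z^*>0$. For fixed demand $z=A$, and the quotient is lower semicontinuous and tends to $\infty$ as $A\to0$ or $A\to\infty$. For stochastic demand we may restrict to $y\le D(0)$. Since $f(y)\ge f(0)-\xi y$, the cost of the hexagon minus $f(0)A$ is at least

$$
\max\{g(z)-\xi z,\ -\pi\xi^3D(0)\}.
$$

Along a minimizing sequence this is eventually at most $-cA$, for some $c>0$. Hence $A$ is bounded, and by (G) $z$ is bounded away from $0$. As $z\le D(0)A$, the claim follows from lower semicontinuity.

The function $W(z)=\inf_A\{V(A,z)-v_HA\}$ is convex, and $g+W\ge0$ with equality at $z^*$. Since $W<\infty$ on $(0,\infty)$ and $W(z^*)$ is finite, $W$ is finite there. By (G), $g$ has one-sided derivatives $0\le g'_-\le g'_+\le\infty$ at $z^*$. Minimality gives $g'_-+W'_-\le0\le g'_++W'_+$. So there is $t\in[g'_-,g'_+]$ with $-t\in\partial W(z^*)$. With $h^*=g(z^*)-tz^*$ we obtain

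$$
h^*+V(A,z)+tz\ge v_HA\quad\forall A,z>0,
$$

with equality at $(A^*,z^*)$.

It follows that $z^*$ is a supergradient of $\Psi(A^*,\cdot)$ at $t$. This function is differentiable at $t$, so $z^*=\int_HD(t+|\omega|)\,d\omega$, and $y=D(t+|\omega|)$ solves [H]. It also follows that the inradius $\rho^*$ corresponding to $A^*$ minimizes

$$
h^*\rho^{-2}+\int_{H_1}\psi(t+\rho|\omega|)\,d\omega .
$$

Differentiation gives $h^*=T/2>0$, whence $a<1$. Finally, $a$ is a subgradient of $\log g$ with respect to $\log z$ at $z^*$, which is the inequality in (1). □

For the rest of this section we assume that production pays. We divide lengths and prices by $\rho^*$, outputs by $\rho^{*2}$ and total costs by $\rho^{*3}$. This preserves (D) and (G), so we may assume $\rho^*=1$. The hexagon $H=H_1$ has area $2\sqrt3$ and circumradius $R=2/\sqrt3$.

**Definition 1.** *Let $\theta(\sigma)=0$ for $\sigma\le1$, $\theta(\sigma)=\arccos(1/\sigma)$ for $1\le\sigma\le R$, and $\theta(\sigma)=\pi/6$ for $\sigma\ge R$. Put*

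$$
\mu(\sigma)=\sqrt3\tan\theta(\sigma),\qquad C(\sigma)=\frac{2\pi}{\sqrt3}\sin2\theta(\sigma)-6\theta(\sigma).
$$

The function $C$ is strictly concave in $\theta$ and vanishes for $\theta=0$ and $\theta=\pi/6$. Thus $C>0$ on $(1,R)$ and $C=0$ elsewhere. Its tangent at $\theta=\pi/6$, and the substitution $\sigma=\sec\theta$, give respectively

$$
C\le0.4(\pi-6\theta),\qquad \int_1^RC\,d\sigma=\Big(\frac{4\pi}{\sqrt3}+6\Big)\log\sqrt3-\frac{4\pi}{\sqrt3}=0.02596\ldots<0.026 .\tag{2}
$$

The circle $|\omega|=\sigma$ has length $2\sigma(\pi-6\theta)$ inside $H$, and

$$
|\{\omega\in H:|\omega|<\sigma\}|=\mu|H|+(\pi-6\theta)\sigma_+^2 .\tag{3}
$$

Put $w(\sigma)=D(t+\sigma)(\pi-6\theta(\sigma))$ for $\sigma>-t$. Then

$$
z^*=2\int_0^\infty w\sigma\,d\sigma,\qquad h^*=T/2=\int_0^\infty w\sigma^2\,d\sigma .\tag{4}
$$

We have $v_H|H|=h^*+\int_H\psi(t+|\omega|)\,d\omega$. Integrating over level sets and using (3) and (4), we get

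$$
v_H=\psi(0)+\int_{-t}^\infty D(t+\sigma)(1-\mu(\sigma))\,d\sigma .\tag{5}
$$

Since $v_H<f(0)$, this shows that $\xi>t+1$.

Now consider any plan with at least one factory. We linearize the power function in (1) at each output $z_i$. Its slope there is $t+u_i$ and its intercept is $h(u_i)$, where for $t>0$

$$
u_i=t(z_i/z^*)^{a-1}-t,\qquad h(u)=h^*(1+u/t)^{-\gamma},\qquad \gamma=\frac a{1-a}=\frac{tz^*}{h^*}.
$$

For $t=0$ we put $u_i=0$ and $h(0)=h^*$. Let $U(\sigma)$ be the area of the part of $\Omega$ covered by the discs with centres $s_i$ and radii $(\sigma-u_i)_+$. Define

$$
\Delta(\sigma)=\mu|\Omega|+\sum_{i:\,u_i<\sigma}\big[(\pi-6\theta)(\sigma-u_i)^2+Cu_i^2\big]-U(\sigma),
$$

$$
M(u)=h(u)-\int_u^\infty\big[w(\sigma)(\sigma-u)^2+D(t+\sigma)C(\sigma)u^2\big]d\sigma .
$$

**Proposition 3.** *The cost $v$ of the plan satisfies*

$$
v-v_H|\Omega|\ \ge\ \int_{-t}^\infty D(t+\sigma)\Delta(\sigma)\,d\sigma+\sum_iM(u_i).\tag{6}
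$$

*Proof.* By (1), $g(z_i)\ge(t+u_i)z_i+h(u_i)$. Let $q(\omega)=\min_i\{t+u_i+|\omega-s_i|\}$ be the least delivered price at $\omega$. The set $\{q<t+\sigma\}$ has area $U(\sigma)$, so

$$
v\ge\sum_ih(u_i)+\int_\Omega\psi(q)=\sum_ih(u_i)+\psi(0)|\Omega|+\int_{-t}^\infty D(t+\sigma)\big(|\Omega|-U(\sigma)\big)d\sigma .
$$

Express $U$ through $\Delta$ and use (5). □

It remains to show that $\Delta$ and $M$ are nonnegative.

## 4. Optimality

We begin with $\Delta$. The first two lemmas are purely geometric.

**Lemma 1.** *Let $1<\sigma<R$. For every convex polygon $P$ with $k$ sides and every disc $B$ of radius $r$,*

$$
\Gamma:=\mu|P|+(\pi-6\theta)r^2+C\Big[(r-\sigma)^2+\sigma^2\,\frac{k-6}6\Big]-|P\cap B|\ \ge0 .
$$

*Suppose that, along a sequence, $\sigma$ stays in a compact subset of $(1,R)$, $r-\sigma\to0$ and $\Gamma\to0$. Then eventually $k=6$, and the Hausdorff distance from $P$ to some regular hexagon of inradius $1$ concentric with $B$ tends to $0$.*

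*Proof.* Moving the centre of $B$ to the nearest point of $P$ does not decrease $|P\cap B|$. By continuity we may therefore assume that the centre is interior to $P$. Joining it to the vertices divides $P$ into $k$ triangles with apex angles $2\beta_j$, where $\sum\beta_j=\pi$. Put $\Theta(\beta)=\arctan(\mu\tan\beta)$. Then $\Theta(\beta)<\beta$ and $\Theta(\pi/6)=\theta$.

Consider one triangle $Q$, with apex angle $2\beta$ and height $\eta$. Let $\chi$ be the angle between its bisector and its altitude at the apex. Then

$$
|Q|=\frac{\eta^2}2\big(\tan(\chi+\beta)-\tan(\chi-\beta)\big)=\frac{\eta^2\tan\beta}{1-\sin^2\chi/\cos^2\beta}.
$$

Let $Q'$ be the part of $Q$ within the angle $\Theta=\Theta(\beta)$ of the bisector. The same formula gives

$$
\frac{|Q'|}{|Q|}=\mu\,\frac{1-\sin^2\chi/\cos^2\beta}{1-\sin^2\chi/\cos^2\Theta}\le\mu .\tag{7}
$$

The rest of $Q\cap B$ lies in two sectors of $B$, of total area $r^2(\beta-\Theta)$. Hence

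$$
|P\cap B|\le\mu|P|+r^2\Big(\pi-\sum_j\Theta(\beta_j)\Big).
$$

On $(0,\pi/2)$ we have

$$
\Theta''(\beta)=\frac{\mu(1-\mu^2)\sin2\beta}{(1-(1-\mu^2)\sin^2\beta)^2}>0 .
$$

So Jensen's inequality yields

$$
|P\cap B|\le\mu|P|+r^2\varphi(k),\qquad\varphi(k)=\pi-k\Theta(\pi/k).\tag{8}
$$

Regard $k\ge3$ as a real variable. With $\beta=\pi/k$,

$$
\varphi'(k)=\beta\Theta'(\beta)-\Theta(\beta)=\int_0^\beta\tau\Theta''(\tau)\,d\tau .
$$

Thus $k^2\varphi'(k)$ is $\pi^2/2$ times the mean of $\Theta''$ on $[0,\pi/k]$ with weight $\tau$. Now $\Theta''$ increases on $[0,\pi/6]$ and is at least $\Theta''(\pi/6)$ on $[\pi/6,\pi/3]$. Therefore $k^2\varphi'(k)\le36\varphi'(6)$ for $k\ge6$, and the reverse inequality holds for $3\le k\le6$. Direct calculation gives $\varphi(6)=\pi-6\theta$ and $6\varphi'(6)=C$. Integration from $6$ to $k$ then gives

$$
\varphi(k)\le\pi-6\theta+C(1-6/k)\qquad(k\ge3).
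$$

Together with (8), this proves $\Gamma\ge0$, because

$$
(r-\sigma)^2+\sigma^2\,\frac{k-6}6-r^2\Big(1-\frac6k\Big)=\frac6k\Big(r-\frac{k\sigma}6\Big)^2 .\tag{9}
$$

For the second assertion, suppose first that the centres are interior. The slack in each inequality above tends to $0$. By (9), eventually $k=6$. By strict convexity of $\Theta$, all $\beta_j\to\pi/6$. In each triangle, the area of $Q'\setminus B$ tends to $0$, and so does the area of the part of the two sectors outside $Q$. In particular $|Q|$ is bounded away from $0$, so (7) forces $\chi\to0$. The two vanishing areas then force $\eta\sec\theta-r\to0$, that is, $\eta\to1$. This is the assertion.

If infinitely many centres were not interior, we could replace them by interior points whose distance to $\partial P$ tends to $0$, keeping $\Gamma\to0$. This contradicts what was just proved. □

**Lemma 2.** *For any finite family of discs $B_i$ with radii $r_i$, and any real $\sigma$,*

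$$
\Big|\Omega\cap\bigcup_iB_i\Big|\le\mu|\Omega|+\sum_i\big[(\pi-6\theta)r_i^2+C(r_i-\sigma)^2\big].\tag{10}
$$

*In particular, $\Delta(\sigma)\ge0$.*

*Proof.* For $\sigma\le1$ the right side is $\sum\pi r_i^2$, and for $\sigma\ge R$ it is $|\Omega|$. Let $1<\sigma<R$. All terms on the right are nonnegative, so we may assume that the family is nonempty and that the discs are distinct.

Let $s_i$ be the centre of $B_i$. Let $P_i$ be the part of $\Omega$ where $|\omega-s_i|^2-r_i^2$ is least among all the discs. These *power cells* are convex polygons, and a point of $P_i$ covered by some disc is covered by $B_i$. Keep the $N$ cells with nonempty interior, and let $k_i$ be their numbers of sides.

We use the classical inequality $\sum k_i\le6N$, see [7]. To verify it, note that at any point other than a vertex of $\Omega$, the corners of cells meeting there have average angle at most $2\pi/3$. The same holds for the corners at the vertices of $\Omega$ taken together, since $\Omega$ has at most six sides. Hence $\sum(k_i-2)\pi\le(2\pi/3)\sum k_i$.

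Now sum Lemma 1 over the pairs $(P_i,B_i)$. The right side of (10) exceeds the left side by at least $\sum\Gamma_i\ge0$. □

We turn to $M$, in the setting of section 3. For $t=0$ only $M(0)$ is needed, and it is zero by (4). For $t>0$ put

$$
I=\int_1^RD(t+\sigma)C(\sigma)\,d\sigma .
$$

**Lemma 3.** *If $t>0$, then $z^*\le\frac92h^*$ and $I<h(R)/R^2$.*

*Proof.* Put $D_1=D(t+1)>0$ and $\varepsilon=1/(t+1)$. On $[0,\infty)$ write $w=w_1+w_2$, where $w_1(\sigma)=\pi(D(t+\sigma)-D_1)$ on $[0,1]$ and $w_1=0$ elsewhere.

Since $t+1<\xi$, Proposition 1 shows that $-(t+\sigma)w_1'(\sigma)$ is nonnegative and nondecreasing on $(0,1)$. So is $\sigma^\varepsilon/(t+\sigma)$, and hence so is their product $\zeta(\sigma)=-\sigma^\varepsilon w_1'(\sigma)$. Integration by parts and Chebyshev's integral inequality, with weight $\sigma^{2-\varepsilon}$, give

$$
3\int_0^1w_1\sigma^2=\int_0^1\zeta\sigma^{3-\varepsilon}\ge\frac{3-\varepsilon}{4-\varepsilon}\int_0^1\zeta\sigma^{2-\varepsilon}=\frac{3-\varepsilon}{4-\varepsilon}\cdot2\int_0^1w_1\sigma .
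$$

Thus

$$
2\int w_1\sigma\le\lambda\int w_1\sigma^2,\qquad\lambda=\frac{3(4-\varepsilon)}{3-\varepsilon}\le\frac92 .\tag{11}
$$

The function $w_2$ equals $\pi D_1$ on $[0,1]$ and $w$ on $[1,\infty)$, so

$$
\int w_2(4\sigma^2-2\sigma)\ge X:=\frac\pi3D_1+2\int_1^Rw>0 .\tag{12}
$$

By (4), these two inequalities imply $z^*\le\frac92h^*$. Since $(1-\varepsilon/2)\lambda\le4$, they also imply

$$
(1-\varepsilon/2)z^*\le4h^*-X .
$$

Furthermore,

$$
\frac tR\log\Big(1+\frac Rt\Big)\le t\log\Big(1+\frac1t\Big)=1-\frac\varepsilon2-\frac{\varepsilon^2}6-\cdots\le1-\frac\varepsilon2 .
$$

Using $\gamma=tz^*/h^*$ and $e^x\ge ex$, we obtain

$$
h(R)\ge h^*\exp\Big(-4R+\frac{RX}{h^*}\Big)\ge e^{1-4R}RX .
$$

As $Re^{4R-1}=43.06\ldots$, this gives $h(R)/R^2>X/44$.

On the other hand, (2) gives $I\le0.026D_1$ and $I\le0.4\int_1^Rw$. Hence $X\ge40I+5I$, and $I\le X/45$. □

**Lemma 4.** *Let $t>0$ and $c_0=h(R)/R^2-I>0$. Then $M(u)\ge c_0u^2$ for $-t<u\le R$, and $M(u)>0$ for $u>R$.*

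*Proof.* For $u>R$ we have $M(u)=h(u)$. Let $u\le R$. The function $w_0=-h'''/2$ is a positive multiple of $(t+\sigma)^{-\gamma-3}$, and

$$
h(u)=\int_u^\infty w_0(\sigma)(\sigma-u)^2d\sigma .
$$

Since $h(0)=h^*$ and $h'(0)=-z^*$, (4) gives

$$
\int_0^\infty(w_0-w)\sigma\,d\sigma=\int_0^\infty(w_0-w)\sigma^2\,d\sigma=0 .\tag{13}
$$

We first determine the sign of $w_0-w$. On $(-t,1]$, the function $\log(w/w_0)$ is concave in $\log(t+\sigma)$, by Proposition 1. On $(1,R)$,

$$
-\frac d{d\sigma}\log(\pi-6\theta)=\frac{\cos^2\theta}{(\pi/6-\theta)\sin\theta}\ge\frac34\Big(\frac{12}\pi\Big)^2>10,
$$

whereas by Lemma 3

$$
-\frac d{d\sigma}\log w_0=\frac{\gamma+3}{t+\sigma}\le\max\Big\{\frac\gamma t,3\Big\}\le\frac92 .
$$

So $w/w_0$ is nonincreasing on $[1,\infty)$, and it vanishes from $R$ on. Consequently $\{w>w_0\}$ is an interval. By (13) it is nondegenerate, and its endpoints $\sigma_1<\sigma_2$ satisfy $0<\sigma_2\le R$. Moreover $\sigma_1>0$, since otherwise $\int_0^\infty(w_0-w)\sigma(\sigma-\sigma_2)\,d\sigma>0$, contrary to (13). In particular $w\le w_0$ on $(-t,0]$.

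The function $K(\sigma)=(\sigma-u)_+^2/\sigma$ is convex on $(0,\infty)$. Let $L$ be the affine function that agrees with $K$ at $\sigma_1$ and $\sigma_2$. Then $(w_0-w)(K-L)\ge0$ on $(0,\infty)$. For $\sigma\ge R$, $L$ lies below the tangent of $K$ at $R$, and $K(\sigma)=\sigma-2u+u^2/\sigma$. Hence

$$
\sigma\big(K(\sigma)-L(\sigma)\big)\ge\frac{u^2}{R^2}(\sigma-R)^2\qquad(\sigma\ge R).
$$

Using (13) to subtract $L$, we conclude that

$$
\begin{aligned}
M(u)+Iu^2&\ge\int_{-t}^\infty(w_0-w)(\sigma-u)_+^2\,d\sigma\ \ge\int_0^\infty(w_0-w)\,\sigma(K-L)\,d\sigma\\
&\ge\frac{u^2}{R^2}\int_R^\infty w_0(\sigma)(\sigma-R)^2d\sigma=\frac{u^2}{R^2}h(R).
\end{aligned}
$$

□

We can now prove the main result. Let $\ell$ be the diameter of the hexagon of Proposition 2 if production pays, and let $\ell=0$ otherwise.

**Theorem 1.** *Assume* (D) *and* (G), *and let $\Omega$ be a convex polygon with at most six sides. Every plan for* [PC] *has cost*

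$$
v\ge v_H|\Omega| .
$$

*The best hexagonal pattern, restricted to $\Omega$, has cost at most $v_H(|\Omega|+\ell|\partial\Omega|+\pi\ell^2)$. If production does not pay, this pattern is the empty plan.*

*Proof.* Suppose that production pays. The empty plan costs $f(0)|\Omega|>v_H|\Omega|$. For every other plan, the lower bound follows from Proposition 3 and Lemmas 2 and 4.

For the upper bound, tile the plane with the optimal hexagon, keep the tiles that meet $\Omega$, and restrict their shipments to $\Omega$. Restriction does not increase the cost of a tile. All these tiles lie within distance $\ell$ of $\Omega$, so their total area is at most $|\Omega|+\ell|\partial\Omega|+\pi\ell^2$.

Suppose now that $v_H=f(0)$. The convex function $f-f(0)$ is superadditive on $[0,\infty)$, so

$$
v-f(0)|\Omega|\ge\sum_i\Big[g(z_i)+\int_\Omega\big(|\omega-s_i|x_i+f(x_i)-f(0)\big)d\omega\Big].
$$

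Extend $x_i$ by zero to a regular hexagon centred at $s_i$ and containing $\Omega$. The definition of $v_H$ shows that the $i$-th bracket is nonnegative. So the empty plan is optimal. □

The slack in (6) also determines the structure of good plans.

**Theorem 2.** *In the setting of Theorem 1, suppose that production pays. For every $\delta>0$ there is $\epsilon>0$, depending only on $\delta$, $f$ and $g$, with the following property. If a plan costs at most $(v_H+\epsilon)|\Omega|$, then all of $\Omega$ except an area $\delta|\Omega|$ is covered by nonoverlapping convex hexagons, each within Hausdorff distance $\delta$ of a regular hexagon of inradius $\rho^*$ centred at a factory. If $g$ is strictly increasing where it is finite, these factories have outputs within $\delta$ of $z^*$.*

*Proof.* Normalize $\rho^*=1$. Fix a nondegenerate compact interval in $(1,\min\{R,\xi-t\})$. On it, $D(t+\sigma)$ and $\mu(\sigma)$ are bounded away from $0$. By (6) and Lemmas 2 and 4, it contains a level $\sigma$ with

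$$
\Delta(\sigma)=O(\epsilon|\Omega|),\qquad\sum_{i:\,u_i<\sigma}u_i^2=O(\epsilon|\Omega|).
$$

Consider the power cells $P_i$ at this level. The proof of Lemma 2 gives $\sum\Gamma_i\le\Delta(\sigma)$. Call a cell good if $\Gamma_i\le\delta'$ and $u_i^2\le\delta'$. If $\delta'$ is small, Lemma 1 shows that good cells have the required shape.

There are $O(\epsilon|\Omega|/\delta')$ other cells. By the definition of $\Gamma_i$, each satisfies

$$
\mu|P_i|\le\Gamma_i+\pi(R+t)^2+C\sigma^2/2 .
$$

Their total area is therefore $O(\epsilon|\Omega|/\delta')$, which is at most $\delta|\Omega|$ for small $\epsilon$.

If $g$ is strictly increasing, (1) implies $t>0$. Then $z_i=z^*(1+u_i/t)^{1/(a-1)}$, which is close to $z^*$ for good cells. □

For fixed demand, all exponents can be combined into one inequality, and squared distances can be treated too. Let $\kappa_p$ be the integral of $|\omega|^p$ over the regular hexagon of unit area centred at $0$:

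$$
\kappa_1=\frac{4/3+\log3}{(2\sqrt3)^{3/2}}=0.37719\ldots,\qquad\kappa_2=\frac5{18\sqrt3}.
$$

**Theorem 3.** *Let $\Omega$ be a convex polygon with at most six sides, and let $p\in\{1,2\}$. Every plan with $\sum_ix_i\equiv1$ satisfies*

$$
\frac1{|\Omega|}\sum_i\int_\Omega|\omega-s_i|^px_i\,d\omega\ \ge\ \kappa_p\,\bar z^{\,p/2},\qquad\text{where }\ \log\bar z=\sum_i\frac{z_i}{|\Omega|}\log z_i .\tag{14}
$$

*Proof.* Let $p=1$. For $0<a<1$ define $\bar z_a$ by $\bar z_a^{\,a-1}=\sum z_i^a/|\Omega|$. Choose $b>0$ so that $bz^{a-1}+\kappa_1z^{1/2}$, which is convex in $\log z$, is least at $\bar z_a$. Apply Theorem 1 with fixed demand and $g(z)=bz^a$. The production costs on the two sides cancel, which leaves (14) with $\bar z_a$ in place of $\bar z$. As $a\to1$, $\bar z_a\to\bar z$.

Let $p=2$. Scale so that $\bar z=|H|=2\sqrt3$, and redefine

$$
h^*=\int_H|\omega|^2=\tfrac59|H|,\qquad h(u)=h^*e^{-9u/5},\qquad u_i=-\tfrac59\log(z_i/|H|).
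$$

Then $\sum z_iu_i=0$ and $\sum h(u_i)=\frac59|\Omega|$. The sum in (14) is therefore at least $\int_\Omega q$, where $q(\omega)=\min_i\{u_i+|\omega-s_i|^2\}$.

The set $\{q<\tau\}$ is a union of discs of radii $\sqrt{\tau-u_i}$. Apply Lemma 2 to these discs with $\sigma=\sqrt{\tau_+}$, and integrate over all real $\tau$. We have

$$
\int_0^\infty(1-\mu)\,d\tau=\frac{10}9,\qquad(\sqrt{\tau-u}-\sqrt\tau)^2\le\frac{u^2}\tau,\qquad\int_1^{4/3}\frac C\tau\,d\tau<0.052,
$$

the last by (2). With $G(u)=\int_u^\infty(\pi-6\theta)(\tau-u)\,d\tau$, this gives

$$
\int_\Omega q\ge\frac{10}9|\Omega|-\sum_i\big[G(u_i)+0.052\,u_i^2\,\mathbf 1_{\{u_i<4/3\}}\big].
$$

We check that each bracket is at most $h(u_i)$.

- For $u\le1$ we have $G(u)=h^*-|H|u+\pi u^2/2$. Since $(e^{-x}-1+x)/x^2$ is decreasing, $h(u)-G(u)\ge(h(1)-G(1))u^2$. Here $h(1)>0.31$ and $G(1)<0.032$.
- For $1\le u<4/3$ the bracket is below $0.032+0.093$, while $h(u)\ge h(4/3)>0.17$.
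- For $u\ge4/3$ the bracket is zero.

Hence $\int_\Omega q\ge\frac59|\Omega|=\kappa_2\bar z|\Omega|$. □

**Corollary 1.** *(i) For fixed demand, squared distances and any $g$ satisfying* (G), *every plan in $\Omega$ costs at least $|\Omega|\inf_{z>0}\{g(z)/z+\kappa_2z\}$. Regular hexagons attain this bound up to a boundary term.*

*(ii) Let $d(\mathcal E)$ be the infimum of the mean squared error over all quantizers of the uniform distribution on the unit square whose output entropy is at most $\mathcal E$ nats. Then $d(\mathcal E)\ge\kappa_2e^{-\mathcal E}$ for all $\mathcal E\ge0$, and $e^{\mathcal E}d(\mathcal E)\to5/(18\sqrt3)$ as $\mathcal E\to\infty$.*

*Proof.* (i) By (G), $g(z)/z$ is convex in $\log z$. Jensen's inequality gives $\sum g(z_i)\ge|\Omega|g(\bar z)/\bar z$, and we combine this with (14). The upper bound is obtained as in Theorem 1.

(ii) A finite quantizer has entropy $-\log\bar z$, so (14) is the lower bound. For a countable quantizer, merge all but the first $N$ cells into one, served from a fixed point. This does not increase the entropy, and the error converges as $N\to\infty$. Conversely, a hexagonal tiling with at most $N=\lfloor e^{\mathcal E}\rfloor$ cells meeting the square has entropy at most $\mathcal E$, and can be chosen with error $(1+o(1))\kappa_2/N$. □

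## 5. Relations to previously known results

I. When the cost is a fixed charge plus a linear term, all factories have the same marginal cost, so all discs at a given price level are equal. Optimality of hexagons then follows from the moment theorem of Fejes Tóth [7]. See Bollobás and Stern [1] for market areas, Morgan and Bolton [13] for the location problem in the whole plane, and Papadimitriou [14] for random median problems. Chen and Xie [5] have recently obtained a hexagonal optimality theorem for a location-routing model.

Inequality (8), the use of power cells for unequal discs, and the count of sides are classical tools of discrete geometry [7]. We have included proofs because Theorem 2 uses their slack. The additional step here is the penalty $C(r_i-\sigma)^2$ in (10). For Euclidean costs $r_i-\sigma=-u_i$ at every level, so after integration this penalty can be charged to a single factory.

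The sign-change argument in Lemma 4 is of the kind developed by Karlin and Novikoff [11]. Balance conditions like the equation in (1) are familiar from spatial economics [6, 15]. There they are first-order conditions, whereas here they yield a global lower bound.

II. For fixed demand and power costs, Bouchitté, Jimenez and Mahadevan [2] determined the asymptotic optimal cost up to an unknown constant. For squared distances in the plane, Bourne, Peletier and Theil [4] showed that hexagons give this constant when $a=1/2$. Bourne and Cristoferi [3] extended this to $a\le0.583$. Both papers also prove stability results.

Their method uses an inequality for individual market areas. It fails for very small areas, so it has to be combined with a lower bound on the cell sizes of a minimizer. Our proof needs no such bound. A very small factory has a high marginal cost, and is absent at all price levels where sides are counted. Corollary 1(i) covers every exponent $0\le a<1$. Theorem 1 does the same for Euclidean distances, and adds stochastic demand.

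III. The existence of the limit in Corollary 1(ii) is part of Zador's theorem on entropy-constrained quantization [16], proved rigorously in [9]. The same constant governs the high-rate error for all planar densities covered by that theorem. Gersho's conjecture [8] predicts the hexagonal value. When the number of cells is prescribed, this value follows from [7]. When only the entropy is prescribed, it has to our knowledge not been established before.

## 6. Illustrative examples and finite instances

**Power costs.** For fixed demand and $g(z)=bz^a$, the solution of [H] is

$$
z^*=\Big(\frac{2(1-a)b}{\kappa_1}\Big)^{2/(3-2a)},\qquad v_H=\frac{3-2a}{2-2a}\,\kappa_1\sqrt{z^*}.
$$

For $a=2/3$, transportation thus accounts for two fifths of the optimal cost of a large region.

For the exponential demand used in [10], with rate $\lambda$,

$$
D(q)=\frac1\lambda\log\frac{\xi+\alpha}{q+\alpha}\qquad(0\le q\le\xi).
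$$

By Proposition 2 and Theorem 1, the optimal cost per unit area of a large region is found by a search over the two numbers $t$ and $\rho$.

**Concavity alone is not sufficient.** Take fixed demand and $z_0=(2/(3\kappa_1))^2$. Let $g(z)=z-\kappa_1z^{3/2}$ for $z\le z_0$, and $g(z)=g(z_0)$ for $z>z_0$. This cost is concave and nondecreasing, and every regular hexagon costs at least $1$ per unit area. A disc of area $z_0$ costs

$$
1-\Big(\kappa_1-\frac2{3\sqrt\pi}\Big)\sqrt{z_0}<1
$$

per unit area, because $2/(3\sqrt\pi)=0.3761\ldots$.

Inscribe this disc in a square, and divide the rest of the square into pieces of diameter at most $\delta$, each with its own factory. These pieces cost at most $1+\delta$ per unit area. For small $\delta$, the square costs less than $1$ per unit area, and so does its periodic repetition. This remains true when a sufficiently small fixed charge is added to $g$. The resulting concave cost satisfies all of (G) except the elasticity condition, which therefore cannot be dropped.

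**Finite instances.** Consider [P] with stochastic demand, $n$ customers at points $\omega_j\in\Omega$, and $m$ given sites. Suppose that units are chosen so that $|\Omega|=n$ and $c_{ij}$ is the Euclidean distance. Choose functions $\pi_j\ge0$ on $\Omega$ with $\sum_j\pi_j\equiv1$ and $\int\pi_j=1$, and put

$$
\delta_1=\frac1n\sum_j\int_\Omega|\omega-\omega_j|\,\pi_j(\omega)\,d\omega .
$$

Thus $\delta_1$ measures how far the customers are from being uniformly spread. Let $\delta_2$ be the greatest distance from a point of $\Omega$ to its nearest site.

**Corollary 2.** *Under* (D) *and* (G), *we have $v^*\ge n(v_H-D(0)\delta_1)$. If production pays and $\delta_2<\rho^*$, then also*

$$
v^*\le n\big(v_H+D(0)(\delta_1+\delta_2)\big)+f(0)\,\ell\,|\partial\Omega| .
$$

*Proof.* In [P] we may assume that no customer receives more than $D(0)$. Define a plan by $x_i=\sum_jx_{ij}\pi_j$. The outputs are unchanged, and by Jensen's inequality the penalty does not increase. The transportation cost increases by at most $nD(0)\delta_1$. Theorem 1 gives the lower bound.

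Conversely, use those tiles of the optimal hexagonal pattern that lie in $\Omega$. They leave an area of at most $\ell|\partial\Omega|$ unserved. Move each factory to its nearest site. These sites are distinct because $\delta_2<\rho^*$. Put $x_{ij}=\int x_i\pi_j$ and estimate as before. □

The two bounds are close when each market contains many well-spread customers and candidate sites, and the region contains many markets. In this regime the hexagonal construction gives a nearly optimal solution, with a certificate and without branching.

## 7. Conclusions

We have determined, up to a boundary term, the global optimum of the homogeneous planar production-transportation problem under assumptions (D) and (G). When production pays, equal factories with regular hexagonal markets are optimal in this sense, and every nearly optimal plan is close to this pattern. For fixed demand the same method gives the hexagonal constant for squared distances and for entropy-constrained quantization.

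The condition on the production cost cannot be replaced by concavity. We do not know how far the condition on the demand distribution can be weakened. Other powers of the distance, factories with different cost functions, and higher dimensions are not treated here.
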